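# Exact Multi-agent Localization of a Common Reference Frame over Switching Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile agents in $\mathbb R^3$ are to estimate their poses, up to one common transformation, from noise-free body velocities and relative poses. Tran and Ahn solved this problem almost globally on fixed graphs: exponentially if the graph has a spanning tree, and in finite time if it is connected and undirected. We give the agents distinct identifiers and allow any time-varying directed graph that has a spanning tree over each window of some fixed length. Two laws are presented. Both make the estimates exact in finite time for all poses, without knowing the network size or the window length.

The first law uses up to $n$ auxiliary matrices per agent, initialized at a common starting time from arbitrary pose estimates. After a uniformly bounded transient, the $n$ agents can disagree only within $n-1$ exponentially short intervals. For $n\ge4$ and this class of networks, no deterministic law can reduce the number of intervals below $\lfloor n/2\rfloor-1$ or make their length decay faster than exponentially. The second law uses intermittent readings and a fixed number of variables. It converges from every initial state, and its total time of disagreement is polynomial in $n$, the window length and the initial timeouts.

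## 1. Introduction

Suppose that $n$ rigid bodies move in three-dimensional space, and let $T_i(t)\in SE(3)$ be the pose of body $i$ in a global frame that none of them knows. Each agent measures its own velocity and the relative poses of some other agents, from which it also receives messages. In *frame localization*, the agents seek estimates $\hat T_i$ with $\hat T_i=T_c^{-1}T_i$ for one constant $T_c\in SE(3)$. This paper asks for which graphs and initial conditions this identity can be reached exactly, and for how long it must fail.

Existing laws are usually either intrinsic or extrinsic. Intrinsic laws evolve on the group. They converge almost globally on undirected graphs [1] and locally under directed switching [2]. Their hybrid versions are globally asymptotically stable on undirected trees, both for estimation [3] and for pose synchronization [4]. The recent paper [4] names general directed graphs as future work.

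Extrinsic laws run a consensus protocol on auxiliary matrices and project the result onto the group [5, 6]. They accept directed and switching graphs, but fail when the consensus value is degenerate. Tran and Ahn [7] applied this approach to frame localization. They proved almost global exponential convergence on fixed graphs with a spanning tree, and almost global finite-time convergence on fixed connected undirected graphs.

The closest work outside control is on stabilizing consensus. The MinMax algorithms of Charron-Bost and Moran [8] eventually agree on an element of an ordered set, in synchronous networks that are rooted over bounded windows. A variant synchronizes clocks from arbitrary states [9], and the bound on the windows cannot simply be dropped [10]. Attaching poses to identifiers in MinMax would give eventual localization from a prescribed initial state. However, these algorithms look back over ever longer periods, and their convergence time can be arbitrarily large [8, Section 6.3]. We know of no earlier bound on the time spent in disagreement in such networks.

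This paper makes three contributions.

1. We run the linear law of [7] in one channel per agent and replace the Gram–Schmidt step by a slowly varying selection rule. Under Moreau's connectivity condition [11], the estimates become exact for all poses and all initial estimates, at a time that depends on neither. Disagreement after time $t$ has exponentially small total duration, uniformly over the networks (Theorem 3.1).
2. We give a hybrid law with a fixed number of variables and bounded counters. It becomes exact from every initial state and has a polynomial bound on the total duration of disagreement (Theorem 4.1).
3. We show that the exceptional intervals in Theorem 3.1 are unavoidable. Their number is optimal up to a factor of about two, and their decay is optimal up to the constant in the exponent (Theorem 5.1).

Unlike the laws of [7], ours use distinct identifiers, which may be drawn at random, and the estimates can jump.

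Section 2 formulates the problems. Sections 3 and 4 treat the two laws, and Section 5 proves the lower bounds. Section 6 works through an example, and Section 7 concludes.

## 2. Preliminaries and Problem Formulation

Throughout, $n\ge2$, $\mathbf 1$ is the vector of ones, and $|\mathcal S|$ is the outer Lebesgue measure of $\mathcal S\subset\mathbb R$.

### 2.1 The special Euclidean group

A pose is a matrix $T_i=\begin{bmatrix}R_i&p_i\\0&1\end{bmatrix}$ with $R_i\in SO(3)$ and $p_i\in\mathbb R^3$. It obeys $\dot T_i=T_i\xi_i^\wedge$, where the body velocity $\xi_i^\wedge(t)\in\mathfrak{se}(3)$ is locally integrable. The relative pose is $T_{ij}=T_i^{-1}T_j$. We write $D=\operatorname{diag}(-1,-1,1,1)$ for the half-turn about the third axis.

### 2.2 Graph theory

An edge $(i,j)$ means that $i$ *reads* $j$: it measures $T_{ij}$ and receives the message of $j$. A *root* is a vertex to which every vertex has a directed path. Having a root is the same as containing a spanning tree.

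For weights $a_{ij}(t)\ge0$, the Laplacian is defined by $[L(t)x]_i=\sum_j a_{ij}(t)(x_i-x_j)$. Let $\Phi$ solve $\dot\Phi=-L(t)\Phi$ with $\Phi(0)=I_n$.

### 2.3 Problem formulation

If agent $i$ takes $X\in SE(3)$ to be its own pose, we call $T_iX^{-1}$ the *frame* of $X$. Put
$$F_i=T_i\hat T_i^{-1},\qquad \mathcal O=\{t\ge0:\ F_1(t),\dots,F_n(t)\text{ are not all equal}\}. \tag{1}$$
We call $\mathcal O$ the *outage set*. Localization is *exact after $t_0$* if there is a constant $T_c$ such that $F_i(t)=T_c$ for all $i$ and all $t>t_0$.

**Assumption 1.** Agent $i$ measures $\xi_i$ without noise, and likewise $T_{ij}$ whenever it reads $j$. It has an identifier $\iota_i\in[0,1]$, and $g:=\min_{i\ne j}|\iota_i-\iota_j|>0$.

We consider both continuous and intermittent communication.

**Assumption 2.** The weights are measurable with values in $[0,\bar a]$. There are $T,\delta>0$ such that, for every $t\ge0$, the edges with $\int_t^{t+T}a_{ij}\ge\delta$ form a graph with a root.

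**Assumption 3.** Readings take place at positive instants, finitely many in each bounded interval. There is $T>0$ such that, for every $t\ge0$, the readings in $(t,t+T]$ form a graph with a root.

The root may change from window to window, and the graph may be disconnected at every instant. The agents know none of $n,T,\delta,g$.

**Problem 2.1 (Exact Localization).** Under Assumptions 1 and 2, achieve exact localization for all motions and initial estimates, with $|\mathcal O\cap[t,\infty)|\to0$ uniformly over all networks with given $n,T,\delta,\bar a,g$.

**Problem 2.2 (Self-Stabilizing Localization).** Under Assumptions 1 and 3, achieve exact localization from every initial state, with a number of variables per agent that is independent of $n$.

**Remark 1.** Some asymmetry between the agents is necessary, by the classical argument of [12]. Two agents at rest with $T_2=DT_1$ have $T_{12}=T_{21}$. If they read each other and have the same law and initial state, their estimates remain equal, so $F_2=DF_1$ forever. Identifiers drawn independently and uniformly from $[0,1]$ are distinct with probability one. The exceptional event then involves neither the poses nor the network.

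## 3. Exact Estimation of a Common Reference Frame

This section solves Problem 2.1.

### 3.1 Proposed estimation law

Let $X_i\in SE(3)$ be an arbitrary initial estimate of agent $i$. For each identifier $\iota_k$, agent $i$ keeps a *channel* $P_i^k\in\mathbb R^{4\times4}$ governed by
$$\dot P_i^k=-\xi_i^\wedge P_i^k+\sum_j a_{ij}(t)\big(T_{ij}P_j^k-P_i^k\big),\qquad
P_i^k(0)=\begin{cases}X_i^{-1},&k=i,\\0,&k\ne i.\end{cases} \tag{2}$$
Zero channels are not stored, so $n$ need not be known. The differential equation is that of [7]. Starting a consensus protocol from unit vectors is a known way of estimating a left eigenvector [13].

Let $w_i^k$ be the $(4,4)$ entry of $P_i^k$. Agent $i$ selects a channel and forms its estimate by
$$\kappa_i(t)\in\arg\max_k\ w_i^k(t)\exp\!\Big(\frac{\iota_k}{1+t}\Big),\qquad
\hat T_i=\big(P_i^{\kappa_i}/w_i^{\kappa_i}\big)^{-1}. \tag{3}$$
Ties go to the larger identifier.

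The time-varying factor in (3) is the key to the design. With a constant factor, two scores could tie in the limit, and different agents could favor different channels forever. Here the factor changes at a polynomial rate, while the agents' weights approach each other exponentially. All agents therefore pass through each tie at almost the same time.

### 3.2 Analysis

By Lemma A.1, $\Phi(t)$ is row-stochastic, and there is a probability vector $\pi$ with
$$|\Phi_{ik}(t)-\pi_k|\le Ce^{-\gamma t}\quad\text{for all }i,k,t. \tag{4}$$
The constants $C\ge1$ and $\gamma>0$ can be chosen to depend only on $n,T,\delta,\bar a$. Let $G_k=T_k(0)X_k^{-1}$ denote the initial frames.

**Lemma 3.1.** For all $t\ge0$, we have $w_i^k=\Phi_{ik}$ and $w_i^{\kappa_i}\ge1/(3n)$. The estimate $\hat T_i$ is a well-defined element of $SE(3)$, and $F_i=G_{\kappa_i}$.

*Proof.* As in [7], the matrices $S_i^k=T_iP_i^k$ satisfy $\dot S_i^k=\sum_ja_{ij}(S_j^k-S_i^k)$. Initially $S_k^k=G_k$, and $S_i^k=0$ for $i\ne k$. Hence
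$$P_i^k(t)=\Phi_{ik}(t)\,T_i(t)^{-1}G_k,$$
and the $(4,4)$ entry gives $w_i^k=\Phi_{ik}$. Some weight of agent $i$ is at least $1/n$, and the factors in (3) lie in $[1,e]$. So the selected weight is at least $1/(en)$. Substitution in (3) gives $\hat T_i=G_{\kappa_i}^{-1}T_i$. ∎

In particular, the frames are never further apart than they were initially.

**Theorem 3.1.** Let Assumptions 1 and 2 hold, and let $C\ge1$ and $\gamma>0$ satisfy (4). Put
$$M=\max\{1,8/\gamma\},\qquad t_*=\frac4\gamma\ln\frac{24\,nCM^2}{g}.$$
There are real numbers $\tau_1,\dots,\tau_h$, with $0\le h\le n-1$, and an index $\kappa(t)$ that is constant on every interval containing no $\tau_r$. They depend only on the weights $a_{ij}$ and the identifiers, and have the following property. Under (2)–(3), for all motions and all initial estimates,
$$\hat T_i(t)=G_{\kappa(t)}^{-1}T_i(t)\quad\text{for all }i \tag{5}$$
whenever $t\ge t_*$ and $|t-\tau_r|>e^{-\gamma t/2}$ for every $r$. Consequently:

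(i) localization is exact after $\max\{t_*,\tau_1+1,\dots,\tau_h+1\}$;

(ii) for every $t\ge t_*$, the set $\mathcal O\cap[t,\infty)$ is covered by $n-1$ intervals of length $2e^{-\gamma t/2}$.

*Proof.* For each $k$ with $\pi_k>0$, consider the line
$$f_k(s)=\ln\pi_k+\iota_ks,\qquad s\in\mathbb R.$$
Call $b$ a *breakpoint* if $\max_kf_k(b)$ is attained by more than one index. The slopes are distinct, and the slope of the upper envelope strictly increases at each breakpoint. So there are at most $n-1$ breakpoints. Elsewhere the maximizer is unique and locally constant.

Let the $\tau_r$ be the numbers $1/b-1$ for the positive breakpoints $b$. Let $\kappa(t)$ be a maximizer at $s=1/(1+t)$. As in Lemma 3.1, $\pi_{\kappa(t)}\ge1/(3n)$.

Fix $t\ge t_*$, and write $s=1/(1+t)$ and $\varepsilon=Ce^{-\gamma t}$. Since $1+t\le Me^{\gamma t/8}$, the definition of $t_*$ gives
$$\frac{24n\varepsilon}{g}\le s^2e^{-\gamma t/2}. \tag{6}$$
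In particular, $\varepsilon\le1/(6n)$.

Suppose that some agent $i$ selects $l=\kappa_i(t)$ different from $k=\kappa(t)$. Both $w_i^l$ and $\pi_k$ are at least $1/(3n)$. By (4), all four of $w_i^l,w_i^k,\pi_l,\pi_k$ are at least $1/(6n)$. The logarithm is $6n$-Lipschitz on this range. Since $\ln w_i^l+\iota_ls\ge\ln w_i^k+\iota_ks$, we obtain
$$0\le f_k(s)-f_l(s)\le12n\varepsilon .$$
The two lines therefore meet at a point $s'$ with $|s-s'|\le12n\varepsilon/g$.

The closed segment between $s$ and $s'$ contains a breakpoint $b$. Otherwise $k$ would be the unique maximizer along the whole segment, although $f_l(s')=f_k(s')$. By (6),
$$|s-b|\le\tfrac12s^2e^{-\gamma t/2}\le s/2 .$$
Thus $b\ge s/2>0$, and the corresponding $\tau_r$ satisfies
$$|t-\tau_r|=\frac{|s-b|}{sb}\le e^{-\gamma t/2}.$$

It follows that, when $t$ is further than $e^{-\gamma t/2}$ from every $\tau_r$, all agents select $\kappa(t)$. Lemma 3.1 then gives (5). Statement (i) follows because $e^{-\gamma t/2}\le1$ and $\kappa$ is constant after the last $\tau_r$. For (ii), take the intervals centered at the $\tau_r$. ∎

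### 3.3 Settling times on balanced and fixed graphs

**Corollary 1.** Under the hypotheses of Theorem 3.1, the following hold.

(a) If $\mathbf 1^\top L(t)=0$ for all $t$, localization is exact after $t_*$. On a fixed connected undirected graph with algebraic connectivity $\lambda_2$, it is exact after
$$\frac4{\lambda_2}\ln\Big(\frac{24n}{g}\max\Big\{1,\frac{64}{\lambda_2^2}\Big\}\Big).$$

(b) On a fixed directed graph with a root, $\gamma$ may be any positive number below the real parts of all nonzero eigenvalues of $L$, with a suitable $C$. Localization is exact after $\max\{t_*,1/\mu\}$. Here $\mu$ is the least nonzero value of $|\ln(\pi_k/\pi_l)|$ over positive entries of $\pi$, and $\mu=\infty$ if there is none.

*Proof.* In (a), $\Phi$ is doubly stochastic, so $\pi_k=1/n$ and the only breakpoint is $0$. On a fixed undirected graph, (4) holds with $C=1$ and $\gamma=\lambda_2$.

In (b), the Jordan form of $L$ gives (4). A positive breakpoint $b$ satisfies $0<|\ln(\pi_k/\pi_l)|=|\iota_k-\iota_l|\,b\le b$ for some $k,l$. Hence $\tau_r+1=1/b\le1/\mu$. ∎

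**Remark 2.** In case (b), the linear law of [7] converges only asymptotically. In the undirected case, the settling-time bound of its finite-time law grows without limit with the initial disagreement. The bounds above do not involve the poses or the initial estimates, and no configuration is excluded.

## 4. Self-Stabilizing Frame Localization

Law (2) needs a common start, prescribed zero channels, and up to $n$ matrices per agent. This section removes all three requirements and solves Problem 2.2.

We work under Assumption 3. It follows from Assumption 2 when the weights are piecewise constant with locally finitely many switches. Indeed, if each link is read when it appears and at least every $T_s$ time units while it lasts, then Assumption 3 holds with window $T+T_s$.

### 4.1 Proposed localization law

A *rank* is an element of $\mathbb N\times[0,1]$, and ranks are ordered lexicographically. Agent $i$ stores:

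- an *anchor* $(\ell_i,A_i)$, consisting of a rank and a pose;
- a *timeout* $\theta_i\in\{1,2,\dots\}$;
- at most one *borrowed report* $(r_i,B_i,\alpha_i)$, consisting of a rank $r_i<\ell_i$, a pose, and an age $0\le\alpha_i<\theta_i$.

Every such state is allowed initially. The *current report* of agent $i$ is its borrowed report if it has one, and $(\ell_i,A_i,0)$ otherwise. The estimate $\hat T_i$ is the pose in the current report.

Between events,
$$\dot A_i=A_i\xi_i^\wedge,\qquad \dot B_i=B_i\xi_i^\wedge,\qquad\dot\alpha_i=1. \tag{7}$$

**Algorithm 1.**

*Expiry.* When $\alpha_i$ reaches $\theta_i$, agent $i$ deletes its borrowed report and increases $\theta_i$ by one.

*Reading.* When $i$ reads $j$, it receives $\ell_j,A_j,\theta_j$ and the current report $(r,B,\alpha)$ of $j$. It then performs three steps.

1. If $\ell_j>\ell_i$, set $(\ell_i,A_i)\leftarrow(\ell_j,A_jT_{ij}^{-1})$. If instead $\ell_j=\ell_i=(c,x)$ and $A_iT_{ij}\ne A_j$, set $\ell_i\leftarrow(c+1,\iota_i)$. We call the second case a *promotion*.
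2. Set $\theta_i\leftarrow\max\{\theta_i,\theta_j\}$.
3. If $(r,\alpha)$ is lexicographically smaller than the pair (rank, age) of the current report of $i$, store $(r,BT_{ij}^{-1},\alpha)$ as the borrowed report.

At each instant, expiries are processed first, and then the readings one at a time in any order. The state at time $t$ means the state after all updates at $t$. The updates preserve $r_i<\ell_i$ and $\alpha_i<\theta_i$. An agent has at most one expiry between two of its readings, so solutions exist for all time.

Spreading the largest rank and following the smallest recent one is the MinMax idea of [8], with the order reversed. Lengthening a timeout after it fires comes from failure detectors [14]. What is added here is the promotion rule, the use of a single report, and the proof that the timeouts and the outage remain bounded.

### 4.2 Analysis

Under (7), the frame of every stored pose is constant. Copying also preserves frames, since $T_i(XT_{ij}^{-1})^{-1}=T_jX^{-1}$. The equality $A_iT_{ij}=A_j$ holds exactly when the two anchors have the same frame.

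The *birth time* of a report is the present time minus its age. For a borrowed report, it is preserved by (7) and by copying. A report born at $b>0$ carries the rank and frame that some anchor had at instant $b$. Put
$$\Delta=(n-1)T,\qquad E=n(n^2+n+\Delta),\qquad \Theta^*=\max_i\theta_i(0)+2(n+1)E .$$
Call an instant a *disturbance* if it is $0$, if an anchor changes rank at that instant, or if a report expires at that instant with age at most $\Delta$.

**Lemma 4.1.** There are at most $E$ disturbances.

*Proof.* Let $\Lambda$ be the set of initial anchor ranks. An anchor rank $(c,\iota_i)\notin\Lambda$ can be created only by a promotion of agent $i$. It is created only once, since every change of $\ell_i$ is an increase. All anchors with that rank are thus copies of one anchor and share its frame.

Promotions therefore start only from ranks in $\Lambda$, and they create at most $n^2$ ranks. So each agent changes rank at most $n^2+n-1$ times.

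The expiries of one agent occur at strictly increasing positive integer ages, so at most $\Delta$ of them have age at most $\Delta$. The total is at most $1+n(n^2+n-1)+n\Delta\le E$. ∎

Let $s<s'$ be consecutive disturbances, with $s'=\infty$ if $s$ is the last. The ranks and frames of the anchors are constant on $(s,s')$.

**Lemma 4.2.** Let $u>s$, and suppose that every borrowed report present at time $u$ was born after $s$. Then, throughout $[u+\Delta,s')$, all current reports have age at most $\Delta$ and have one and the same constant frame.

*Proof.* Assume $u+\Delta<s'$. Let $\lambda$ be the smallest anchor rank on $(s,s')$, and let $\mathcal L$ be the set of agents whose anchor has this rank.

If $i\in\mathcal L$ reads $j$ during $(s,s')$, step 1 changes nothing. Hence $j\in\mathcal L$, and the two anchors have the same frame. Following paths to a root, we see that every window of length $T$ inside $(s,s')$ has its roots in $\mathcal L$. We also see that all anchors in $\mathcal L$ have the same frame $F$.

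Every report present during $[u,s')$ was born after $s$. Its rank is therefore at least $\lambda$, and its frame is $F$ if its rank equals $\lambda$. In particular, agents in $\mathcal L$ hold no borrowed report.

Fix $t\in[u+\Delta,s')$. During $[t-\Delta,t]$, let $\mathcal H$ be the set of agents whose current report has rank $\lambda$ and birth time at least $t-\Delta$. This set has three properties.

- It contains $\mathcal L$.
- No agent leaves it. A replacement has the same rank and a smaller age, and an expiry would be a disturbance.
- An agent outside $\mathcal H$ that reads a member of $\mathcal H$ joins it, by step 3.

Split $(t-\Delta,t]$ into $n-1$ windows of length $T$. Each has a root in $\mathcal L$. If $\mathcal H$ is not the whole network at the start of a window, a path to that root contains an edge from its complement into $\mathcal H$. So $\mathcal H$ grows during the window. At time $t$ it contains every agent. ∎

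**Lemma 4.3.** Every timeout is at most $\Theta^*$ at all times.

*Proof.* The quantity $\Theta=\max_i\theta_i$ can rise only at an expiry, and by only one at each instant.

Suppose that it rises from $q$ to $q+1$ at time $t$. Then a report born at $t-q$ expires. Call $t-q$ the *date* of the rise. No timeout exceeded $q$ before $t$, so every remaining report born at or before this date expires at $t$. No such report can reappear. Hence successive rises have strictly increasing dates. This yields the following fact.

(∗) For any $x\ge0$, at most $n$ rises after time $x$ have a date at most $x$.

Indeed, each such date is the birth time of one of the at most $n$ borrowed reports present at time $x$.

We now count the rises in $[s,s')$. At most one occurs at $s$. If no rise in $(s,s')$ has a date greater than $s$, then (∗) allows at most $n$ more.

Otherwise, let $u$ be the time of the first rise in $(s,s')$ with a date greater than $s$. By (∗), at most $n$ rises occur in $(s,u)$. All reports present at time $u$ were born after $s$, so Lemma 4.2 applies. A rise at $t\in(u,s')$ involves an age greater than $\Delta$, since $t$ is not a disturbance. Lemma 4.2 then forces $t\le u+\Delta$, so the date of this rise is less than $u$. By (∗), there are at most $n$ such rises.

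Thus $[s,s')$ contains at most $2n+2$ rises, and Lemma 4.1 completes the proof. ∎

**Theorem 4.1.** Let Assumptions 1 and 3 hold. For all motions and every initial state, Algorithm 1 achieves exact localization after a finite time, and
$$|\mathcal O|\le E\,(\Theta^*+\Delta).$$
All ages and timeouts are at most $\Theta^*$. The integer part of a rank never exceeds the largest initial one by more than one.

*Proof.* Let $s<s'$ be consecutive disturbances, and take $u=s+\Theta^*$. By Lemma 4.3, all borrowed reports at time $u$ have age less than $\Theta^*$, so they were born after $s$. By Lemma 4.2, the frames $F_i$ are equal and constant on $[s+\Theta^*+\Delta,s')$.

The outage set is therefore covered by at most $E$ intervals of length $\Theta^*+\Delta$. Taking $s$ to be the last disturbance gives exact localization. The remaining bounds are contained in Lemma 4.3 and the proof of Lemma 4.1. ∎

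**Remark 3.** We have not optimized the polynomial bound. The equality test in step 1 relies on noise-free measurements, but it is needed only to repair corrupted states. If the initial anchor ranks are distinct, for instance $\ell_i=(0,\iota_i)$, no promotion occurs and the test can be omitted.

## 5. Limits of Frame Localization

Theorem 3.1 permits $n-1$ short outages at arbitrarily late times. We show that every deterministic law must permit something similar.

In this section a *law* is any deterministic rule of the following kind. The estimate and the message of agent $i$ at time $t$ are functions of $i$, $t$, its initial state, and everything it has measured or received up to $t$. Initial states are fixed independently of the unknown poses. The law may be discontinuous, may use unlimited memory, and may know $n,T,\delta,\bar a$.

The proof uses the iterated immediate snapshot construction of distributed computing [15, 16]. This construction also underlies the known obstructions to approximate agreement on graphs and complexes [17, 18]. We combine it with the invariance of relative measurements under $D$ to force disagreement at many prescribed times in a single run.

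**Theorem 5.1.** Let $n\ge4$, $m=\lfloor n/2\rfloor$ and $\delta\le\bar aT/4$, and fix any law. Each of the following can be realized by agents at rest and a network satisfying Assumption 2.

(a) Any $m-1$ prescribed times all belong to $\mathcal O$.

(b) At each of any $\lfloor(m-1)/3\rfloor$ prescribed times, two of the frames differ by a rotation of more than $90^\circ$.

(c) For any prescribed $t\ge0$, we have $|\mathcal O\cap[t,\infty)|\ge\frac T{72}\,9^{-t/T}$.

The same statements hold with Assumption 3 in place of Assumption 2.

*Proof.* Place agent $i$ at $(0,0,i)$. For $i\le m$, call agent $m+i$ the *relay* of $i$. Choose bits $\sigma_1,\dots,\sigma_m$, and give agent $i$ and its relay the orientation of $D^{\sigma_i}$. Any remaining agents have the identity orientation.

Divide time into rounds of length $T/2$. For each round, choose an ordered partition of $\{1,\dots,m\}$. Let $V_i$ be the union of the block containing $i$ and all earlier blocks.

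- During the first half of the round, each relay $m+i$ reads $i$, and any agents beyond $2m$ read agent 1.
- During the second half, each $i\le m$ reads the relays $m+j$ with $j\in V_i\setminus\{i\}$.

Active edges have weight $\bar a$. For intermittent communication, take one reading in the middle of each activation. Any member of the first block is a root for the round, and every window of length $T$ contains a whole round. So the network is admissible.

A *scenario* consists of the bits and the partitions of the first $N$ rounds, where $N$ is large enough to cover the times in question. Later partitions are arbitrary.

Define the *view* of an agent $i\le m$ recursively. Initially it is $(i,\sigma_i)$. After a round, it consists of the previous view of $i$ and the set of previous views of the members of $V_i$.

The view of $i$ determines $\sigma_i$ and everything that $i$ has measured and received. This follows by induction over the rounds. Agent $j\le m$ receives nothing during a first half, its relay reads only $j$, and their relative pose does not depend on the bits. So the relay's messages in the second half are determined by the previous view of $j$. The measurement $T_{i,m+j}$ is determined by $\sigma_i$ and $\sigma_j$. Consequently, a final view $v$ determines its owner's frame $F_v(t)$ for all $t\le NT/2$.

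Let $K$ be the simplicial complex whose vertices are the final views and whose facets are the $m$-tuples of views arising from one scenario. For zero rounds, this is the boundary of the $m$-dimensional cross-polytope. Each round performs the subdivision in Lemma B.1. So $K$ is homeomorphic to $S^{m-1}$.

Flipping all bits induces a simplicial involution $v\mapsto\bar v$ of $K$. It multiplies $T_1,\dots,T_{2m}$ on the left by $D$. This leaves the measurements of these agents unchanged, and hence also their estimates. Thus
$$F_{\bar v}(t)=DF_v(t). \tag{8}$$
For $F\in SE(3)$, let $y(F)\in\mathbb R^3$ be the first row of its rotation block. Let $\chi(F)\in\{\pm1\}$ be the sign of the first nonzero entry of $y(F)$. Both $y$ and $\chi$ change sign under $F\mapsto DF$.

(a) Given $t_1,\dots,t_{m-1}$, map each vertex $v$ to $\big(\chi(F_v(t_q))\big)_q\in\mathbb R^{m-1}$, and extend affinely over the simplices. By (8), this map changes sign under the involution. By Lemma B.2, it vanishes at a point of some facet. In the corresponding scenario, both signs occur at every $t_q$, so every $t_q$ lies in $\mathcal O$.

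(b) Use $y$ in place of $\chi$. The target space still has dimension at most $m-1$. In the resulting scenario, at each prescribed time, a convex combination of the unit vectors $y(F_i)$ vanishes. Two of them must then have a negative inner product. For the corresponding rotation blocks $R,R'$, this reads $e_1^\top RR'^\top e_1<0$. So the angle of $RR'^\top$ exceeds $90^\circ$.

(c) Run the construction with $2$ in place of $m$ and with $N=\lceil2t/T\rceil+1$. There are $4\cdot3^N$ scenarios, and round $N$ lies in $[t,\infty)$. By the argument for (a), each instant of that round is an outage instant in some scenario. One scenario therefore has outage at least
$$\frac{T/2}{4\cdot3^N}\ge\frac T{72}\,9^{-t/T}.\qquad∎$$

**Corollary 2.** Under the hypotheses of Theorem 5.1, no law has a settling time that is valid for all admissible networks. No law confines the outage after a fixed time to fewer than $\lfloor n/2\rfloor-1$ intervals of uniformly bounded length. No law makes the worst-case value of $|\mathcal O\cap[t,\infty)|$ decay faster than exponentially.

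*Proof.* For the first two claims, apply (a) to late and widely separated times. The third is (c). ∎

## 6. Example

We compare the laws on a case that can be solved in closed form. Two agents read each other with unit weights, and their initial frames are $G_1=I_4$ and $G_2=D$.

Start the linear law of [7] at $P_i(0)=X_i^{-1}$. Then
$$T_1P_1=\operatorname{diag}(e^{-2t},e^{-2t},1,1),\qquad T_2P_2=\operatorname{diag}(-e^{-2t},-e^{-2t},1,1).$$
The common limit is singular. The orientations obtained by the Gram–Schmidt procedure define frames that differ by a half-turn at every time.

Now apply (2)–(3) with $\iota_1=0$ and $\iota_2=1$. Each agent has weight $(1+e^{-2t})/2$ in its own channel and $(1-e^{-2t})/2$ in the other. Agent 2 always selects channel 2. Agent 1 selects it exactly when
$$(1+t)\ln\coth t\le1 .$$
The left side is decreasing and crosses $1$ just before $t=0.6$. From then on, $\hat T_i=G_2^{-1}T_i$ holds exactly for both agents, however they move.

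## 7. Conclusion

With distinct identifiers and noise-free measurements, frame localization can be made exact in finite time for all poses, on switching directed graphs that are rooted over bounded windows. The first law confines late disagreement to $n-1$ exponentially short intervals, and every deterministic law needs linearly many such intervals in the worst case. The second law recovers from every state with a fixed number of variables and a polynomially bounded outage.

We do not know whether one law can combine both sets of properties. The best constant in the exponential rate and the effect of measurement noise also remain open.

## References

1. R. Tron and R. Vidal. Distributed 3-D localization of camera sensor networks from 2-D image measurements. *IEEE Trans. Automat. Control* 59, 2014.
2. J. Thunberg, X. Hu and J. Goncalves. Consensus and formation control on SE(3) for switching topologies. arXiv:1511.00240.
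3. M. Boughellaba and A. Tayebi. Distributed attitude estimation for multi-agent systems on SO(3). arXiv:2304.01928.
4. F. Lin, M. Wang, H. Su, Z. Zeng and A. Tayebi. Distributed global pose synchronization for heterogeneous multiple rigid body systems on SE(3). arXiv:2611.12851.
5. A. Sarlette and R. Sepulchre. Consensus optimization on manifolds. *SIAM J. Control Optim.* 48, 2009.
6. B.-H. Lee and H.-S. Ahn. Formation control and network localization via distributed global orientation estimation in 3-D. arXiv:1708.03591.
7. Q. V. Tran and H.-S. Ahn. Multi-agent localization of a common reference coordinate frame: an extrinsic approach. arXiv:1905.03924.
8. B. Charron-Bost and S. Moran. MinMax algorithms for stabilizing consensus. arXiv:1906.09073.
9. B. Charron-Bost and L. Penet de Monterno. Self-stabilizing clock synchronization in dynamic networks. arXiv:2207.06243.
10. S. Felber and H. Rincon Galeana. Stabilizing consensus is impossible in lossy iterated immediate snapshot models. arXiv:2402.09168.
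11. L. Moreau. Stability of continuous-time distributed consensus algorithms. *Proc. IEEE CDC*, 2004.
12. D. Angluin. Local and global properties in networks of processors. *Proc. STOC*, 1980.
13. V. S. Mai and E. H. Abed. Distributed optimization over weighted directed graphs using row stochastic matrix. *Proc. ACC*, 2016.
14. T. D. Chandra and S. Toueg. Unreliable failure detectors for reliable distributed systems. *J. ACM* 43, 1996.
15. E. Borowsky and E. Gafni. A simple algorithmically reasoned characterization of wait-free computation. *Proc. PODC*, 1997.
16. M. Herlihy and N. Shavit. The topological structure of asynchronous computability. *J. ACM* 46, 1999.
17. D. Alistarh, F. Ellen and J. Rybicki. Wait-free approximate agreement on graphs. arXiv:2103.08949.
18. J. Rybicki and Y. Verbitsky. Solvability of approximate agreement on graphs and simplicial complexes. arXiv:2606.24666.
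19. D. N. Kozlov. Chromatic subdivision of a simplicial complex. *Homology Homotopy Appl.* 14, 2012.
20. J. Matoušek. *Using the Borsuk–Ulam Theorem.* Springer, 2003.

## Appendix A. Linear Consensus

The following is a form of Moreau's theorem [11]. We include the standard argument to show that the constants are uniform.

**Lemma A.1.** Under Assumption 2, $\Phi(t)$ is row-stochastic. Inequality (4) holds for some probability vector $\pi$, with $C=3$ and $\gamma=\eta^{n^2}/(n^2T)$, where $\eta=\min\{1,\delta\}e^{-n\bar aT}$.

*Proof.* The matrix $n\bar aI_n-L(t)$ is nonnegative, and $L(t)\mathbf 1=0$. So all transition matrices are row-stochastic. The first two terms of the Peano–Baker series for $n\bar aI_n-L$ show that the transition matrix over a window is at least $\eta$ on the diagonal and on the edges of the window's graph.

Among $n^2$ consecutive windows, some vertex $\rho$ is a root at least $n$ times. Consider the set of $i$ for which the $(i,\rho)$ entry of the transition matrix over the first $q$ of these windows is at least $\eta^q$. This set contains $\rho$ and never shrinks as $q$ increases. It grows in each window rooted at $\rho$ until it contains every vertex.

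The transition matrix over the $n^2$ windows thus has a column bounded below by $\eta^{n^2}$. It contracts $\max_ix_i-\min_ix_i$ by the factor $1-\eta^{n^2}$. Along any solution of $\dot x=-Lx$, the maximum does not increase and the minimum does not decrease. Hence column $k$ of $\Phi$ converges to some $\pi_k\mathbf 1$, and
$$|\Phi_{ik}(t)-\pi_k|\le(1-\eta^{n^2})^{\lfloor t/(n^2T)\rfloor}\le3e^{-\gamma t}.\qquad∎$$

## Appendix B. Topological Facts

**Lemma B.1** ([16, 19]). Let $K$ be a finite simplicial complex whose vertices are colored by $1,\dots,m$, so that every facet has exactly one vertex of each color. For each facet $\{v_1,\dots,v_m\}$ and each ordered partition of $\{1,\dots,m\}$, form the simplex with vertices $(v_i,\{v_j:j\in V_i\})$, $i=1,\dots,m$, where $V_i$ is as in Section 5. The complex generated by these simplices is a subdivision of $K$, and in particular is homeomorphic to $K$.

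**Lemma B.2** (Borsuk–Ulam; [20, Section 5.3]). Let $K$ be homeomorphic to $S^{m-1}$, and let $\nu$ be a continuous involution of $K$. If $d\le m-1$, every continuous $f:K\to\mathbb R^d$ with $f\circ\nu=-f$ has a zero.
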